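\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newtheorem{Algorithm}{Algorithm}[section]
\def\T{^{\rm T}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\op{{\rm op}}
\def\tr{{\rm tr}}

\begin{document}

\begin{center}
{\LARGE\bf Sparse multivariate response regression in a general norm: dimension-free oracle inequalities and conditional computational limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study regression of a $q$-dimensional response on $p$ predictors when the coefficient matrix has at most $s$ nonzero rows and rank at most $K$, and errors are measured in a general norm on the responses. Oracle inequalities that do not involve $q$ are known for Euclidean norms. For Gaussian noise and fixed designs satisfying a sparse Riesz condition, we show that exhaustive search obeys such an inequality in every norm. What survives in polynomial time depends on the standard deviations $\sigma_1\ge\sigma_2\ge\cdots$ of successively extracted components of the noise. Our algorithms take the noise covariance, or an upper bound on it, as known. In the maximum norm and for every noise covariance, a randomized forward selection estimates the coefficients from $n$ observations with squared error
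$(s/n)\max_{k\le K^2}\sqrt{k}\,\sigma_k^2$,
up to logarithms. Assume the bipartite planted clique conjecture, with $n,p\gg s^2$ and all dimensions polynomial in $s$. Then no polynomial-time estimate improves on this by a power of $s$ uniformly over such designs. In the same setting we obtain two thresholds, up to factors $s^{o(1)}$. For the $\ell_r$ norm and the least favorable noise, the price of polynomial time is $K^{\max(0,1-4/r)}$. For the maximum norm and Mat\'ern noise of smoothness $\nu<1$ on a fine $d$-dimensional grid, it is $K^{\max(0,1-4\nu/d)}$. The upper bounds also cover prediction. With white noise, unrestricted rank and enough responses, the conjecture raises the maximum-norm prediction error from $s/n$ to $s^2/n$, up to logarithms, even for orthogonal designs.
\end{abstract}

\noindent{\bf Keywords:} multivariate regression; functional responses; maximum norm; oracle inequalities; cotype; planted clique.

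\section{Introduction}

This paper concerns linear regression with many responses and many predictors, of which only a few are relevant. Most methods for this problem penalize the rows of the coefficient matrix. Turlach et al.\ (2005) use the $\ell_\infty$ norm of each row, and Negahban and Wainwright (2011) study support recovery with that penalty. Lounici et al.\ (2011) prove oracle inequalities for the group Lasso. Chen and Huang (2012) and Bunea et al.\ (2012) add a rank constraint. Luo and Qi (2015) extract the leading components of the signal by a penalized generalized eigenvalue problem. They allow arbitrary correlation among the errors and obtain a squared prediction error of order
\begin{equation}\label{target}
M^2\,\frac{s\log p}{n},
\end{equation}
where $M$ is the typical length of a noise vector. The number $q$ of responses does not appear. Barber et al.\ (2017) give related bounds for responses in a Hilbert space.

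The bound \eqref{target} measures errors in the Euclidean norm, whose square is a sum over the responses. Often another norm is wanted. If the response is a curve or an image, or if each of many outcomes must be predicted well, the natural choice is the maximum norm. Luo and Qi describe the noise by the median of its norm and its weak variance, following Ledoux and Talagrand (1991), and these quantities make sense in any normed space. Least squares on the true predictors also has error $M^2s/n$ in any norm. We therefore ask whether \eqref{target} holds in a general norm, and whether an estimate that attains it can be computed.

The first question has a positive answer (Theorem \ref{th:exh}). For the second, we extract components of the noise one at a time, each having the largest standard deviation $\sigma_k$ given its predecessors. Assuming a sparse Riesz condition and a known bound on the noise covariance, we construct an estimate with squared error of order
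\[
\frac sn\Big\{M^2+\log p\,\Big(\sum_{k\le K^2}k^{-3/4}\sigma_k\Big)^2\Big\}
\]
for both estimation and prediction (Theorem \ref{th:main}). It runs in polynomial time for the maximum norm, and it needs no eigenvalue gap or lower bound on the signal. We then show that the additional term cannot be avoided in estimating the coefficients, up to factors $s^{o(1)}$ (Theorems \ref{th:lower} and \ref{th:rate}). This lower bound assumes the bipartite planted clique conjecture, $n,p\gg s^2$, and dimensions polynomial in $s$. It takes the worst case over designs, but holds separately for each norm and each noise covariance.

The critical decay is thus $\sigma_k\asymp k^{-1/4}$. Transferring \eqref{target} through a dominating Euclidean norm would require $\sum_k\sigma_k^2$ to be bounded. That route stops at $r=2$ for $\ell_r$ norms and at smoothness $d/2$ for random fields. The actual thresholds, under the conjecture, are $r=4$ and smoothness $d/4$.

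To our knowledge, the closest earlier result is that of Ma and Wu (2015), who showed that the hardness of estimating a sparse matrix can depend on the Schatten norm used as the loss. Our reduction uses their idea of turning a planted graph into Gaussian data; see also Berthet and Rigollet (2013) and Brennan and Bresler (2020). Three other ingredients are borrowed. The sequential construction is standard in Banach space theory (Pisier, 1989), and for the maximum norm it is the greedy point selection of De Marchi et al.\ (2005). It is classical that a $k$-dimensional normal mean can be detected at squared length $\sqrt k$; see Baraud (2002), and Kolar et al.\ (2011) for multi-task selection with an orthogonal design. The analysis of our random draws follows that of adaptive sampling for clustering (Aggarwal et al., 2009).

Section 2 introduces the model and the noise components. Section 3 gives the estimates and their oracle inequalities, and Section 4 gives the computational lower bounds. Section 5 works out three cases, and Section 6 discusses the limitations. The proofs are in the appendices.

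\section{Noise extraction in a general norm}

We observe
\begin{equation}\label{model}
Y=X\B+E,
\end{equation}
where $X$ is a nonrandom $n\times p$ matrix with $p\ge3$, and $\B$ is a $p\times q$ matrix with rows $\beta_1,\dots,\beta_p$. The rows $\varepsilon_1,\dots,\varepsilon_n$ of $E$ are independent noise vectors. Put $Z=X/\sqrt n$, with columns $z_1,\dots,z_p$. For $1\le s\le p$ and $K\ge1$, let $\mathcal P(s,K)$ be the set of matrices with at most $s$ nonzero rows and rank at most $K$.

The symbol $\|\cdot\|$ always denotes a fixed norm on $\R^q$, written as
\[
\|v\|=\max_{f\in\mathcal F}|f\T v|
\]
for a compact set $\mathcal F$. For the maximum norm, $\mathcal F$ consists of the $q$ coordinate vectors. The Euclidean, Frobenius and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\op$. For a fixed matrix $D$ with $p$ columns, we measure an error $\Delta=\widehat\B-\B$ by
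\[
L_D(\Delta)=\sum_i\|(D\Delta)_i\|^2,
\]
where the subscript $i$ selects a row. The choice $D=I$ gives the \emph{estimation loss} $\sum_j\|\widehat\beta_j-\beta_j\|^2$. The choice $D=Z$ gives the \emph{prediction loss} $n^{-1}\sum_i\|(X\Delta)_i\|^2$. Prediction at a fixed set of new points is another example. Note that $L_D^{1/2}$ is a seminorm.

Let $\Psi$ be a positive definite $q\times q$ matrix, which will be the noise covariance or an upper bound on it. Let $\xi\sim N(0,\Psi)$ and $M^2=\E\|\xi\|^2$. For $k=1,\dots,q$, choose $f_k$ to attain the maximum in
\begin{equation}\label{extract}
\sigma_k^2=\max_{f\in\mathcal F}{\rm Var}\big(f\T\xi\mid f_1\T\xi,\dots,f_{k-1}\T\xi\big).
\end{equation}
Then $M\ge\sigma_1\ge\cdots\ge\sigma_q>0$, and $\sigma_1^2$ is the weak variance. We set $\sigma_k=0$ for $k>q$. For the Euclidean norm the $\sigma_k^2$ are the eigenvalues of $\Psi$. For the maximum norm they are the pivots of the Cholesky decomposition of $\Psi$ with diagonal pivoting.

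Let $\phi_1,\dots,\phi_q$ be obtained from $f_1,\dots,f_q$ by Gram--Schmidt orthonormalization in the inner product $f\T\Psi g$, and put $u_k=\Psi\phi_k$.

\begin{Theorem}\label{th:comp}
The noise components have the following properties.
\begin{itemize}
\item[(a)] Every $v\in\R^q$ equals $\sum_k(\phi_k\T v)u_k$, and the variables $\phi_k\T\xi$ are independent $N(0,1)$.
\item[(b)] $\|\sum_{l\ge k}c_lu_l\|\le\sigma_k(\sum_{l\ge k}c_l^2)^{1/2}$ for all real numbers $c_l$.
\item[(c)] $f_k\T u_k=\|u_k\|=\sigma_k$, and $f_k\T u_l=0$ for $l>k$.
\item[(d)] If a matrix $Q$ satisfies $\|v\|\le\|Q\T v\|_2$ for all $v$, then $\tr(Q\T\Psi Q)\ge\sum_k\sigma_k^2$.
\end{itemize}
\end{Theorem}

By part (d), applying \eqref{target} to transformed responses $YQ$ replaces $M^2$ by at least $\sum_k\sigma_k^2$. This sum can grow with $q$ while $M$ stays bounded. Our results involve instead
\[
\Gamma_K=\sum_{m\ge0:\,2^m\le K^2}2^{m/4}\sigma_{2^m},
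\qquad
\Lambda_K=\max_{k\le K^2}\sqrt k\,\sigma_k^2 .
\]
Since $\sigma_k$ is nonincreasing, $\Gamma_K$ is of the same order as $\sum_{k\le K^2}k^{-3/4}\sigma_k$, and
\begin{equation}\label{GL}
\Lambda_K/\sqrt2\le\Gamma_K^2\le(1+2\log_2K)^2\Lambda_K .
\end{equation}

\section{Sparse estimates and oracle inequalities}

\subsection{Sparse estimates}

All our estimates are least squares fits on a selected set $A$ of predictors. Let $X_A^+$ be the $p\times n$ matrix whose rows in $A$ form $(X_A\T X_A)^{-1}X_A\T$ and whose other rows vanish. Put $\widehat\B_A=X_A^+Y$. As a benchmark we use $\widehat\B^{\rm ex}=\widehat\B_{\widehat A}$, where
\begin{equation}\label{exh}
\widehat A\in\arg\min_{|A|=s}\ \max_{|A'|=s}L_D(\widehat\B_{A\cup A'}-\widehat\B_A).
\end{equation}
This rule compares pairs of fits, in the manner of Goldenshluger and Lepski (2011). It examines up to $p^{2s}$ pairs.

For the fast estimate, call any matrix or vector $Q$ with $q$ rows a \emph{view} of the responses. Let $P_A$ be the projection onto the orthogonal complement of the columns of $X_A$. The score of a predictor $j\notin A$ in the view $Q$ is
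\begin{equation}\label{score}
g_j(Q)=\|z_j\T P_AYQ\|_2^2-\|P_Az_j\|_2^2\,\frac{\|P_AYQ\|_F^2}{n-|A|}.
\end{equation}
The second term removes the mean contribution of the noise. Below, $\kappa\in(0,1]$ is the constant in Condition \ref{c:design}.

\begin{Algorithm}\label{alg}
The input is a finite family $\mathcal Q$ of views. Put $b=\lceil8s/\kappa\rceil$ and $R=\lceil64s/\kappa\rceil$. Start from $A=\emptyset$ and repeat the following steps $R$ times.
\begin{enumerate}
\item For each $Q\in\mathcal Q$, list the $b$ predictors with the largest positive scores, or all those with positive scores if there are fewer. Let $S(Q)$ be the sum of the listed scores.
\item Choose a view $Q$ with the largest $S(Q)$.
\item If $S(Q)>0$, draw $j$ from its list with probability $g_j(Q)/S(Q)$ and add $j$ to $A$.
\end{enumerate}
\end{Algorithm}

We run the algorithm twice. The first run handles the leading $K^2$ noise components. It uses the single view $Q_0$ with columns
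\begin{equation}\label{Q0}
(2^{-m/4}\sigma_{2^m})^{1/2}\,\phi_k,\qquad k\le\min(q,K^2),\quad m=\lfloor\log_2k\rfloor .
\end{equation}
The second run handles the remainder $\Pi v=\sum_{k>K^2}(\phi_k\T v)u_k$. It uses the views $\Pi\T f$, $f\in\mathcal F$, and is omitted if $q\le K^2$. Our estimate $\widehat\B$ is least squares on the union of the two selected sets.

The estimate does not depend on $D$ or on the scale of $\Psi$. We count running time in real arithmetic operations, and treat spectral decompositions and sampling from standard distributions as polynomial-time steps. If $\mathcal F$ is finite, the time is polynomial in $n,p,q$ and $|\mathcal F|$. If $q\le K^2$, it is polynomial in $n,p,q$ for any norm, once the vectors $f_k$ have been supplied. These vectors do not depend on the data.

\subsection{Oracle inequalities}

We use two conditions. The first is the sparse Riesz condition of Zhang and Huang (2008), with the design scaled so that the upper constant is one.

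\begin{Condition}\label{c:design}
Let $h=\lceil140s/\kappa\rceil$. We have $n\ge h$, and every $\delta\in\R^p$ with at most $h$ nonzero coordinates satisfies
\[
\kappa\|\delta\|_2^2\le\|Z\delta\|_2^2\le\|\delta\|_2^2,\qquad\|D\delta\|_2\le\|\delta\|_2 .
\]
\end{Condition}

The requirement on $D$ is automatic for the estimation and prediction losses.

\begin{Condition}\label{c:noise}
The vectors $\varepsilon_i$ are independent $N(0,\Sigma_\varepsilon)$ with $\Sigma_\varepsilon\preceq\Psi$.
\end{Condition}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$. We begin with the benchmark, which does not need to know $\Psi$.

\begin{Theorem}\label{th:exh}
Suppose that Conditions \ref{c:design} and \ref{c:noise} hold. The norm is arbitrary.
\begin{itemize}
\item[(a)] If $\B$ has at most $s$ nonzero rows, then with probability at least $1-e^{-4s}$,
\[
L_D(\widehat\B^{\rm ex}-\B)\le C\,\frac sn\,(M^2+\sigma_1^2\log p).
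\]
\item[(b)] Let $\Sigma_\varepsilon=\Psi$. For every estimate there is $\B\in\mathcal P(s,s)$ at which the estimation loss exceeds $csM^2/n$ with probability at least $1/3$. The same holds over $\mathcal P(s,1)$ with $\sigma_1$ in place of $M$.
\end{itemize}
\end{Theorem}

Thus \eqref{target} holds in every norm when computation is free. The next theorem is our main upper bound.

\begin{Theorem}\label{th:main}
Suppose that Conditions \ref{c:design} and \ref{c:noise} hold, and that $\mathcal F$ is finite or $q\le K^2$. For every $\B\in\mathcal P(s,K)$, with probability at least $1-3e^{-4s}$,
\[
L_D(\widehat\B-\B)\le C\,\frac sn\,(M^2+\Gamma_K^2\log p).
\]
\end{Theorem}

The exponents have a simple origin. A block of $k$ noise components can hide a signal of squared Euclidean length about $\sqrt k$ per predictor, and each unit of it costs at most $\sigma_k^2$ in the norm $\|\cdot\|$. Beyond $k=K^2$ it is cheaper to control each linear functional separately and pay the rank $K$.

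The $\ell_r$ norms are in general not given by a short list of functionals. A different choice of views deals with them and avoids the maximization \eqref{extract}.

\begin{Theorem}\label{th:lr}
Let $\|\cdot\|$ be the $\ell_r$ norm, $1\le r\le\infty$, and suppose that Conditions \ref{c:design} and \ref{c:noise} hold. There is an estimate $\widetilde\B$, computed from $X,Y,D,\Psi,s,K,\kappa$ in time polynomial in the size of these inputs, with the following property. For every $\B\in\mathcal P(s,K)$, with probability at least $1-3e^{-4s}$,
\[
L_D(\widetilde\B-\B)\le C\,K^{\max(0,\,1-4/r)}\,M^2\,\frac{s\log p}{n}.
\]
\end{Theorem}

\section{Lower bounds for polynomial-time estimates}

The lower bounds rest on the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3), which we use in the following form.

\begin{Condition}\label{c:bpc}
Under the null hypothesis, an $N\times k$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $s_0\times t$ submatrix is then filled with ones. If $N,k\to\infty$ are each bounded by a polynomial in the other, $s_0=o(\sqrt N)$ and $t=o(\sqrt k)$, then the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$.
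\end{Condition}

The ordinary planted clique conjecture is the corresponding statement for a clique of size $o(\sqrt N)$ in a random graph on $N$ vertices.

In this section $s\to\infty$, and $n,p,q,K$, the norm and $\Psi$ may depend on $s$. We fix $\kappa<1$ and $a>2$, and assume
\begin{equation}\label{regime}
K\le s,\qquad s^2=o(\min(n,p)),\qquad\max(n,p,q)\le s^a,\qquad\Sigma_\varepsilon=\Psi .
\end{equation}
Constants may now also depend on $a$. We suppose that the parameters, $\Psi$ and the vectors $f_k$ can be generated in polynomial time. This is unnecessary if the algorithms and the conjecture both allow advice of polynomial length.

Call a bound $\rho$ \emph{attainable} for a loss if some randomized polynomial-time estimate has loss at most $\rho$ with probability at least $0.9$. This must hold for all large $s$, all designs satisfying Condition \ref{c:design}, and all $\B\in\mathcal P(s,K)$.

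\begin{Theorem}\label{th:lower}
Assume \eqref{regime} and Condition \ref{c:bpc}. Let $s^\delta\le k\le q$ for a fixed $\delta>0$.
\begin{itemize}
\item[(a)] If $t$ is an integer with $1\le t\le K/4$ and $t=o(\sqrt k)$, then
$c\,s\,t\,\sigma_k^2/(n\log^2p)$
is not attainable for the estimation loss.
\item[(b)] If $K=s$, $n=p$ is a power of two and $n=o(\sqrt k)$, then
$c\,s^2\sigma_k^2/(n\log p)$
is not attainable for the prediction loss, even over designs with entries $\pm1$ and $X\T X=nI$.
\item[(c)] If $K=s$, $t=\lfloor s/4\rfloor$ and $k\le\min(n,p)/2$, then part (a) holds with the ordinary planted clique conjecture in place of Condition \ref{c:bpc}.
\end{itemize}
\end{Theorem}

Together with Section 3, this determines the polynomial-time rate.

\begin{Theorem}\label{th:rate}
Assume \eqref{regime}, and consider the estimation loss in either of two settings:
\begin{itemize}
\item[(a)] the maximum norm, any $\Psi$, and $\rho^*=s\Lambda_K/n$;
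\item[(b)] any norm and any $\Psi$, with $K=s$, $q\le s^2$ and $\rho^*=s(M^2+\Lambda_s)/n$.
\end{itemize}
Then $C\rho^*\log^3p$ is attainable. Under Condition \ref{c:bpc}, $s^{-\delta}\rho^*$ is not attainable for any fixed $\delta>0$.
\end{Theorem}

\section{Examples}

The negative statements in this section assume \eqref{regime} and Condition \ref{c:bpc}.

\subsection{Case 1: independent errors and the maximum norm}

Let $\Psi=I$, so that $\sigma_k=1$ for $k\le q$. The benchmark has error at most $Cs\log(pq)/n$. By Theorem \ref{th:rate}, the polynomial-time estimation rate is
\[
\frac sn\min(K,\sqrt q),
\]
up to factors $s^{o(1)}$. When $K=s$, $n=p$ is a power of two and $q/n^2\to\infty$, Theorems \ref{th:main} and \ref{th:lower}(b) show that the polynomial-time prediction rate is $s^2/n$, up to logarithms. Correlation among the predictors plays no part in this last gap.

\subsection{Case 2: curves and images}

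Let the responses be indexed by a regular grid of $q$ points in $[0,1]^d$, and use the maximum norm. Let $\xi$ be the restriction of a stationary Gaussian field with unit variance and spectral density proportional to $(1+\|\omega\|_2^2)^{-\nu-d/2}$, where $0<\nu<1$. This is the Mat\'ern field, and $\nu=1/2$ gives the exponential covariance.

\begin{Lemma}\label{l:matern}
With constants depending only on $\nu$ and $d$, we have $M\asymp1$ and $\sigma_k\asymp k^{-\nu/d}$ for $k\le q$.
\end{Lemma}

Theorem \ref{th:main} therefore gives, however fine the grid,
\[
L_D(\widehat\B-\B)\le C_{\kappa,\nu,d}\,\frac{s\log p}{n}\times
\begin{cases}
1,&\nu>d/4,\\
\log^2(2K),&\nu=d/4,\\
K^{1-4\nu/d},&\nu<d/4.
\end{cases}
\]
No smoothness of the coefficient functions is assumed. If $q\ge K^2$, Theorem \ref{th:rate} shows that the last factor is necessary for estimation in polynomial time, up to $s^{o(1)}$. With exponential covariance, the price of polynomial time is a constant for curves, at most logarithmic for planar images, and $K^{1/3}$ for three-dimensional images. By contrast, $\sum_k\sigma_k^2$ diverges with $q$ already for curves.

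\subsection{Case 3: $\ell_r$ norms and cotype}

For $r\le4$, Theorem \ref{th:lr} attains \eqref{target} for every $\Psi$. Now let $r>4$, $K\ge s^\delta$, $q=\lceil K^2\log K\rceil$ and $\Psi=I$. The coordinate vectors solve \eqref{extract}, so $\sigma_k=1$ for $k\le q$. Also
\[
M^2\le Cq^{2/r}\log q\le CK^{4/r}\log^2p .
\]
Theorem \ref{th:lower}(a), with $k=q$ and $t=\lfloor K/4\rfloor$, shows that $cK^{1-4/r}M^2s/(n\log^4p)$ is not attainable for estimation. Hence the exponent in Theorem \ref{th:lr} is exact. If $K=s$ and $\min(n,p)\ge2q$, the ordinary planted clique conjecture is enough.

The threshold extends to general spaces. A normed space has Gaussian cotype $r\ge2$ with constant $C_r$ if
\[
\Big(\sum_k\|v_k\|^r\Big)^{1/r}\le C_r\Big(\E\Big\|\sum_k\gamma_kv_k\Big\|^2\Big)^{1/2}
\]
for all finite sequences $v_k$, where the $\gamma_k$ are independent $N(0,1)$. Taking $v_k=u_k$ gives $\sigma_k\le C_rMk^{-1/r}$. If $r<4$, then $\Gamma_q/M$ is bounded in terms of $r$ and $C_r$. Theorem \ref{th:main} with $K=q$ then yields \eqref{target} in polynomial time, given the vectors $f_k$.

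Conversely, let $r_0$ be the infimum of the cotypes of an infinite-dimensional Banach space. By Maurey and Pisier (1976), the space contains almost isometric copies of $\ell_{r_0}^q$ for all $q$. If $r_0>4$, the lower bound above applies to these subspaces.

\section{Discussion}

Dimension-free oracle inequalities hold in every norm. Under the planted clique assumptions, their computational cost in the settings of Theorem \ref{th:rate} is decided by whether the noise components decay faster than $k^{-1/4}$. The rank of the signal limits how many components can contribute.

Several restrictions should be kept in mind. Condition \ref{c:design} includes an upper bound on sparse eigenvalues, which Luo and Qi (2015) do not need. Our fast estimates require bounds on $s$, $K$ and $\kappa$, and a known $\Psi$; we have not determined the cost of learning $\Psi$. For prediction at the design points, our lower bound matches the upper bound in Case 1, but not for every covariance. The hard coefficient matrices depend on the design, so the lower bounds say nothing about prediction at an independent Gaussian point. Finally, the exact rate for an arbitrary norm with $q>K^2$ remains open.

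\appendix
\section{Proofs of theorems}

Let $J$ be the set of nonzero rows of $\B$. The signal that a set $A$ misses in the view $Q$ is
\[
a_A(Q)=\|P_AX\B Q\|_F .
\]
It does not increase when $A$ is enlarged. Let $g_j^0(Q)$ be the score \eqref{score} computed from $X\B$ instead of $Y$. We say that a family $\mathcal Q$ \emph{has noise level} $\zeta>0$ if
\begin{equation}\label{level}
\Big|\sum_{j\in I}\{g_j(Q)-g_j^0(Q)\}\Big|\le\frac\kappa8\,a_A(Q)^2+\zeta
\end{equation}
for all $Q\in\mathcal Q$ and all disjoint sets $A,I$ with $|A|\le R$ and $|I|\le b$. The next three lemmas assume Conditions \ref{c:design} and \ref{c:noise} and $|J|\le s$. They are proved in Appendix B.

\begin{Lemma}\label{l:var}
With probability at least $1-e^{-4s}/3$,
\[
\max_{|A|\le h}L_D(X_A^+E)\le Cs(M^2+\sigma_1^2\log p)/n .
\]
\end{Lemma}

\begin{Lemma}\label{l:level}
For fixed nonzero views, each of the following holds with probability at least $1-e^{-4s}/3$.
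\begin{itemize}
\item[(a)] A single view $Q$ has noise level $Cs\log p\,\|Q\T\Psi Q\|_F$.
\item[(b)] A finite family of vectors $w$ with $\max_ww\T\Psi w\le\tau^2$ and $\E\max_w(w\T\xi)^2\le M_0^2$ has noise level $C(\tau^2s\log p+M_0^2)$.
\end{itemize}
\end{Lemma}

Zero views have zero scores and miss no signal, so we ignore them.

\begin{Lemma}\label{l:run}
Suppose that $\mathcal Q$ has noise level $\zeta$. With probability at least $1-e^{-4s}$ over its draws, Algorithm \ref{alg} returns a set $A$ with $\max_{Q\in\mathcal Q}a_A(Q)^2\le9\zeta/\kappa^2$.
\end{Lemma}

\subsection{Proof of Theorem \ref{th:comp}}

We have $\phi_k\T u_l=\phi_k\T\Psi\phi_l=1\{k=l\}$, which gives (a). The first $k-1$ vectors $f_l$ and $\phi_l$ have the same span. Hence the conditional variance in \eqref{extract} is $\sum_{l\ge k}(f\T u_l)^2$, and (b) follows from the Cauchy--Schwarz inequality. By construction, $f_k$ equals $\sigma_k\phi_k$ plus a combination of $\phi_1,\dots,\phi_{k-1}$. Together with (b), this gives (c). Finally, $\Psi=\sum_ku_ku_k\T$, so $\tr(Q\T\Psi Q)=\sum_k\|Q\T u_k\|_2^2\ge\sum_k\sigma_k^2$. \qed

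\subsection{Proof of Theorem \ref{th:exh}}

(a) Let $\eta=\max_{|A|\le2s}L_D^{1/2}(X_A^+E)$. If $A\supseteq J$, then $\widehat\B_A-\B=X_A^+E$. So the criterion in \eqref{exh} is at most $(2\eta)^2$ at any set $A_0\supseteq J$ of size $s$. Therefore
\[
L_D^{1/2}(\widehat\B_{\widehat A}-\B)\le L_D^{1/2}(\widehat\B_{\widehat A}-\widehat\B_{\widehat A\cup A_0})+L_D^{1/2}(\widehat\B_{\widehat A\cup A_0}-\B)\le3\eta ,
\]
and Lemma \ref{l:var} applies.

(b) Restrict $\B$ to a known support $A$ of size $s$. The statistic $\widehat\B_A=\B+G$, with $G=X_A^+E$, is sufficient, and
\[
\E L_I(G)=M^2\,\tr\{(X_A\T X_A)^{-1}\}\ge sM^2/n .
\]
In a Gaussian location model, the observation is minimax for any loss whose sublevel sets are convex and symmetric (van der Vaart, 1998, Proposition 8.6). The median of a norm of a centered Gaussian vector is at least an absolute constant times its root mean square (Ledoux and Talagrand, 1991, Section 3.1). Apply these facts to the loss $1\{L_I>csM^2/n\}$ to obtain the first claim.

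For the second, take $\B=\delta u_1\T$ with $\delta$ supported on $A$. Then $Y\phi_1\sim N(X\delta,I)$ is sufficient, and $\|\widehat\beta_j-\beta_j\|\ge|f_1\T\widehat\beta_j-\sigma_1\delta_j|$. The first claim with $q=1$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{th:main}}

We work on the events of Lemma \ref{l:var}, of Lemma \ref{l:level} for the two families, and of Lemma \ref{l:run} for the two runs. Their total failure probability is at most $3e^{-4s}$.

\medskip\noindent{\bf Step 1: Separate the missed signal from the noise.}
Let $A$ be the union of the two selected sets. Then $|A\cup J|\le2R+s\le h$, and
\[
\widehat\B-\B=\Delta+X_A^+E,\qquad\Delta=(X_A^+X-I)\B .
\]
Lemma \ref{l:var} controls the second term. The matrix $\Delta$ is supported on $A\cup J$, has rank at most $\min(K,s)$, and satisfies $X\Delta=-P_AX\B$. By Condition \ref{c:design} and Lemma \ref{l:run}, every view $Q$ from a run with noise level $\zeta$ satisfies
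\begin{equation}\label{bias}
\|D\Delta Q\|_F^2\le\|\Delta Q\|_F^2\le\frac{a_A(Q)^2}{\kappa n}\le\frac{C\zeta}{n}.
\end{equation}
Write $v_i\in\R^q$ for the rows of $D\Delta$.

\medskip\noindent{\bf Step 2: Bound the leading components.}
For $v\in\R^q$, let $c_m$ be the vector of the numbers $\phi_k\T v$ with $2^m\le k<2^{m+1}$ and $k\le\min(q,K^2)$. By Theorem \ref{th:comp}(b), the Cauchy--Schwarz inequality and \eqref{Q0},
\[
\|v-\Pi v\|^2\le\Big(\sum_m\sigma_{2^m}\|c_m\|_2\Big)^2\le\Gamma_K\sum_m2^{-m/4}\sigma_{2^m}\|c_m\|_2^2=\Gamma_K\|Q_0\T v\|_2^2 .
\]
The matrix $Q_0\T\Psi Q_0$ is diagonal, and
\[
\|Q_0\T\Psi Q_0\|_F^2\le\sum_{2^m\le K^2}2^m\,2^{-m/2}\sigma_{2^m}^2\le\Gamma_K^2 .
\]
Lemma \ref{l:level}(a) and \eqref{bias} now give $\sum_i\|v_i-\Pi v_i\|^2\le C\Gamma_K^2s\log p/n$.

\medskip\noindent{\bf Step 3: Bound the remainder.}
Suppose that $q>K^2$. Each variable $f\T\Pi\xi$, $f\in\mathcal F$, has variance at most $\sigma_{K^2}^2$. Since $\Pi\xi$ and $\xi-\Pi\xi$ are independent and centered, Jensen's inequality gives $\E\|\Pi\xi\|^2\le M^2$. Let $U=D\Delta\Pi\T$, whose rows are $\Pi v_i$. By Lemma \ref{l:level}(b) and \eqref{bias},
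\[
\max_{f\in\mathcal F}\|Uf\|_2^2\le C(\sigma_{K^2}^2\,s\log p+M^2)/n .
\]
Let $\ell_i$ be the diagonal entries of the projection onto the column space of $U$. Then
\begin{equation}\label{lev}
\sum_i\ell_i\le\min(K,s),\qquad(Uf)_i^2\le\ell_i\|Uf\|_2^2\quad\text{for all }f .
\end{equation}
It follows that
\[
\sum_i\|\Pi v_i\|^2\le C(K\sigma_{K^2}^2\,s\log p+sM^2)/n .
\]
By \eqref{GL}, $K\sigma_{K^2}^2\le\Lambda_K\le\sqrt2\,\Gamma_K^2$. The triangle inequality for $L_D^{1/2}$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lr}}

If $r=\infty$, use Theorem \ref{th:main} and $\Gamma_K^2\le CK\sigma_1^2\le CKM^2$. If $q>p^s$, the rule \eqref{exh} examines at most $q^2$ pairs, and Theorem \ref{th:exh}(a) applies. We may therefore assume that $r<\infty$ and $\log q\le s\log p$. Put $\bar r=\max(r,4)$ and $\theta=1-2/\bar r\in[1/2,1)$. The exponent in the theorem is $2\theta-1$.

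\medskip\noindent{\bf Step 1: Standardize the responses.}
Let $\psi_l^2=\Psi_{ll}$, $\varsigma=(\sum_l\psi_l^r)^{1/r}$ and $\pi_l=(\psi_l/\varsigma)^r$. Then $\pi$ is a probability vector, and $\varsigma\le2M$ by Jensen's inequality. If $w_l=v_l/\psi_l$, then
\[
\|v\|=\varsigma\|w\|_{L^r(\pi)}\le2M\|w\|_{L^{\bar r}(\pi)} .
\]
Let $\Omega$ be the correlation matrix of $\xi$. The covariance operator of the standardized $\xi$ on $L^2(\pi)$ is $\mathcal C=\Omega\,{\rm diag}(\pi)$. Its eigenvalues $\lambda_k$ are positive and sum to one. Inner products below are those of $L^2(\pi)$.

\medskip\noindent{\bf Step 2: Prove an embedding inequality.}
We have $\|w\|_\infty^2\le w\T\Omega^{-1}w=\langle w,\mathcal C^{-1}w\rangle$. Let $g\ge0$ satisfy $\int g^{1/\theta}d\pi=1$, and regard $g$ as a multiplication operator. Then $g^{1/\theta}\preceq\mathcal C^{-1}$. The map $x\mapsto x^\theta$ is operator monotone (Bhatia, 1997, Chapter V), so $g\preceq\mathcal C^{-\theta}$. The exponent $1/\theta$ is conjugate to $\bar r/2$. Taking the supremum over $g$ yields
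\begin{equation}\label{embed}
\|w\|_{L^{\bar r}(\pi)}^2\le\langle w,\mathcal C^{-\theta}w\rangle .
\end{equation}

\medskip\noindent{\bf Step 3: Choose the views.}
Write $w=w'+w''$, where $w'$ is the spectral projection of $w$ on the eigenvalues $\lambda_k\ge K^{-2}$. The first run uses a view $Q$ with
\[
\|Q\T v\|_2^2=\langle w,(\mathcal C+K^{-2})^{-\theta}w\rangle .
\]
The second run uses the $q$ functionals $v\mapsto w''_l$. Let $\widetilde\B$ be least squares on the union of the two sets. Step 1 of the previous proof applies, and Lemma \ref{l:var} contributes at most $CM^2s\log p/n$. Let $w_i$ be the standardized rows of $D\Delta$, and put $\epsilon=s\log p/n$.

Since $\theta\ge1/2$,
\[
\|Q\T\Psi Q\|_F^2=\sum_k\lambda_k^2(\lambda_k+K^{-2})^{-2\theta}\le\sum_k\lambda_k(\lambda_k+K^{-2})^{1-2\theta}\le K^{2(2\theta-1)} .
\]
By \eqref{embed}, $\|w'\|_{L^{\bar r}(\pi)}^2\le2\|Q\T v\|_2^2$. Also $\|w''\|_{L^2(\pi)}^2\le2K^{-2\theta}\|Q\T v\|_2^2$. Hence \eqref{bias} gives
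\begin{equation}\label{two}
\sum_i\|w_i'\|_{L^{\bar r}(\pi)}^2\le CK^{2\theta-1}\epsilon,\qquad\sum_i\|w_i''\|_{L^2(\pi)}^2\le C\epsilon/K .
\end{equation}

\medskip\noindent{\bf Step 4: Bound the remainder.}
Let $U$ have rows $w_i''$, and let $\alpha_l$ be the Euclidean length of its $l$-th column. The two spectral parts of the standardized $\xi$ are independent. Each view in the second run therefore has variance at most one, and Lemma \ref{l:level}(b) applies with $\tau=1$ and $M_0^2=C\log(2q)$. Thus $\max_l\alpha_l^2\le C\epsilon$. By \eqref{two}, $\sum_l\pi_l\alpha_l^2\le C\epsilon/K$.

Define $\ell_i$ as in \eqref{lev}, so that $U_{il}^2\le\ell_i\alpha_l^2$. Rows with $\ell_i=0$ vanish and can be dropped. H\"older's inequality gives
\begin{align*}
\sum_i\|w_i''\|_{L^{\bar r}(\pi)}^2
&\le\Big(\sum_i\ell_i\Big)^{\theta}\Big(\sum_l\pi_l\sum_i\ell_i^{1-\bar r/2}|U_{il}|^{\bar r}\Big)^{2/\bar r}\\
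&\le K^\theta\Big(\sum_l\pi_l\alpha_l^{\bar r}\Big)^{2/\bar r}\le CK^{\theta-2/\bar r}\epsilon=CK^{2\theta-1}\epsilon .
\end{align*}
Combine this with \eqref{two} and Step 1. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Put $\|v\|_{(k)}=\max_{l\le k}|f_l\T v|\le\|v\|$. Let $L_D'\le L_D$ be the loss defined with this seminorm; it can be evaluated in polynomial time. The next lemma turns a planted submatrix into a signal whose small entries add up along prescribed directions.

\begin{Lemma}\label{l:plant}
Let $k\le q$ and $Nk\ge3$. Let $H$ be a random $t\times N$ matrix of signs whose law is unchanged when any one row is negated. A randomized polynomial-time procedure maps $H$ and an independent $N\times k$ binary matrix to an $N\times q$ matrix $O$ with the following properties.
\begin{itemize}
\item[(a)] Under the null hypothesis, $O$ has independent $N(0,\Psi)$ rows and is independent of $H$.
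\item[(b)] Suppose that ones are planted on $J_0\times T$, where $|T|\ge t$. Then $(H,O)$ is within total variation distance $1/(Nk)$ of $(H,\Theta+E_0)$. Here $E_0$ has independent $N(0,\Psi)$ rows and is independent of $(H,\Theta)$. The matrix $\Theta$ vanishes outside the rows $J_0$ and has rank at most $|T|$. With probability at least $1/5$,
\begin{equation}\label{large}
\sum_{i=1}^t\|(H\Theta)_i\|_{(k)}^2\ge\frac{t\,|J_0|^2\sigma_k^2}{160\log(Nk)} .
\end{equation}
\end{itemize}
\end{Lemma}

\noindent{\bf Step 1: Construct the design for part (a).}
Take an instance of Condition \ref{c:bpc} with $N=\lfloor\min(n,p)/2\rfloor$ and $s_0=\lfloor s/2\rfloor$. Let $H$ have independent uniform signs. Fix $\epsilon\in(0,1)$ with $\{(1-\epsilon)/(1+\epsilon)\}^2\ge\kappa$.

Let $U_0$ be the $n\times p$ matrix whose first $N+t$ columns are the first $N+t$ coordinate vectors, and whose other columns have independent $N(0,1/n)$ entries. Let $U_1$ contain the block $\eta H$ in rows $N+1,\dots,N+t$ and columns $1,\dots,N$, and zeros elsewhere. Here $\eta=c_1/\sqrt{s\log p}$ for a small constant $c_1$. Put
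\[
Z=(U_0+U_1)/(1+\epsilon).
\]
We apply the usual singular value bounds for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorems 4.4.5 and 4.6.1), with a union bound over submatrices. With probability $1-o(1)$, every principal submatrix of $U_0\T U_0-I$ of order $h$ has spectral norm $O(\sqrt{h\log p/n})=o(1)$. With probability $1-o(1)$, any $h$ columns of $H$ have spectral norm at most $C\sqrt{t+h\log p}\le\epsilon/(2\eta)$. On these events, Condition \ref{c:design} holds for large $s$.

\medskip\noindent{\bf Step 2: Construct the responses.}
Let the first $N$ rows of $Y$ be $O$, and let the others be fresh $N(0,\Psi)$ vectors. Under the null hypothesis this is model \eqref{model} with $\B=0$. Under the alternative it is, up to total variation $o(1)$, model \eqref{model} with
\[
\B=\frac{1+\epsilon}{\sqrt n}\begin{pmatrix}\Theta\\-\eta H\Theta\\0\end{pmatrix},
\qquad\text{because}\qquad
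X\B=\begin{pmatrix}\Theta\\0\\0\end{pmatrix}.
\]
This matrix has at most $s_0+t\le s$ nonzero rows and rank at most $t\le K$. When \eqref{large} holds, its middle block gives
\[
L_I'(\B)\ge\frac{\eta^2\,t\,s_0^2\,\sigma_k^2}{160\,n\log(Nk)}>4\rho,\qquad\rho=\frac{c\,s\,t\,\sigma_k^2}{n\log^2p},
\]
provided that $c$ is small enough.

\medskip\noindent{\bf Step 3: Turn an estimate into a test.}
Suppose that an estimate $\widehat\B$ attains $\rho$. Reject the null hypothesis when $L_I'(\widehat\B)>\rho$. The level of this test is at most $0.1+o(1)$. Under the alternative, the triangle inequality forces rejection whenever $L_I'(\B)>4\rho$ and $L_I(\widehat\B-\B)\le\rho$. The noise is independent of $(X,\B)$, so the power is at least $0.9/5-o(1)$. The two errors sum to at most $0.92+o(1)$, which contradicts Condition \ref{c:bpc}. This proves (a).

\medskip\noindent{\bf Step 4: Prove parts (b) and (c).}
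For (b), take $N=t=n$ and $s_0=s$. Let $H$ be the Sylvester--Hadamard matrix with its rows multiplied by independent uniform signs. Put $X=H$ and $Y=HO/\sqrt n$. Since $H/\sqrt n$ is orthogonal, we obtain model \eqref{model} with $\B=0$ under the null hypothesis and $\B=\Theta/\sqrt n\in\mathcal P(s,s)$ under the alternative. When \eqref{large} holds,
\[
L_Z'(\B)=\frac1{n^2}\sum_i\|(H\Theta)_i\|_{(k)}^2\ge\frac{s^2\sigma_k^2}{160\,n\log(nk)} .
\]
Repeat Step 3 with $L_Z'$.

For (c), start from a graph on $2k$ vertices with a possible planted clique of size $4t$. Split the vertices into two fixed halves, and keep the $k\times k$ matrix of edges between them. Under the alternative, the two parts $J_0$ and $T$ of the clique have sizes in $[t,3t]$ with probability $1-o(1)$. Then $|J_0|+t\le s$ and $|J_0|\ge s/8$, and the rank of $\B$ is at most $s=K$. Steps 1--3 apply with $N=k$. \qed

\subsection{Proof of Theorem \ref{th:rate}}

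For the maximum norm, $M^2\le C\sigma_1^2\log(2q)\le C\Lambda_K\log p$. In both settings the upper bound therefore follows from Theorem \ref{th:main} and \eqref{GL}.

For the lower bound, put $m_0=\sigma_1$ in setting (a) and $m_0=M$ in setting (b). If $\Lambda_K\le s^{\delta/2}m_0^2$ for infinitely many $s$, then $s^{-\delta}\rho^*=o(sm_0^2/n)$ along these values, and Theorem \ref{th:exh}(b) rules it out. Otherwise, for all large $s$, we have $\rho^*\le2s\Lambda_K/n$, and an index $k\le K^2$ attaining $\Lambda_K$ satisfies $s^\delta\le k\le q$. Apply Theorem \ref{th:lower}(a) with $t=\lfloor\sqrt k/\log s\rfloor$. It rules out $cs\Lambda_K/(n\log^3p)$, and hence also $s^{-\delta}\rho^*$. \qed

\section{Proofs of technical lemmas}

We use three standard facts. The first is Gaussian concentration: an $\ell$-Lipschitz function of a standard normal vector exceeds its mean by $\ell\sqrt{2x}$ with probability at most $e^{-x}$. The second is the Hanson--Wright inequality (Vershynin, 2018, Theorem 6.2.1). For a standard normal vector $\gamma$ and a symmetric matrix $G$ with trace zero, it gives $|\gamma\T G\gamma|\le C(\|G\|_F\sqrt x+\|G\|_\op x)$ with probability at least $1-2e^{-x}$. The third is Chevet's inequality, in the form due to Gordon (1985). For a fixed matrix $V$ with $n$ rows and a finite set of vectors $w$, it gives
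\begin{equation}\label{chevet}
\E\max_w\|V\T Ew\|_2\le\|V\|_F\max_w(w\T\Sigma_\varepsilon w)^{1/2}+\|V\|_\op\,\E\max_w|w\T\varepsilon_1| .
\end{equation}
Under Condition \ref{c:noise}, $\xi$ has the law of $\varepsilon_1$ plus an independent centered vector. Hence any convex function has expectation at least as large at $\xi$ as at $\varepsilon_1$.

\begin{proof}[Proof of Lemma \ref{l:matern}]
Here constants depend on $\nu$ and $d$. The field satisfies ${\rm Var}\{\xi(x)-\xi(y)\}\le C\|x-y\|_2^{2\nu}$. Dudley's entropy bound gives $M\le C$, and clearly $M\ge1$.

Let $x_1,x_2,\dots$ be the grid points selected by \eqref{extract}. For $k\ge2$, there are $i<j\le k$ with $\|x_i-x_j\|_2\le Ck^{-1/d}$. Hence
\[
\sigma_k^2\le\sigma_j^2\le{\rm Var}\{\xi(x_j)-\xi(x_i)\}\le Ck^{-2\nu/d} .
\]

For the reverse bound, let $k\le q$ and $\varrho=ck^{-1/d}$ with $c$ small. Some grid point $x$ is at distance at least $\varrho$ from $x_1,\dots,x_{k-1}$. Indeed, if $\varrho$ is below the grid spacing, any unused point will do. Otherwise, each ball of radius $\varrho$ contains at most $Cc^dq/k\le q/k$ grid points.

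Take a fixed smooth bump, rescaled to a function $\chi$ that equals one at $x$ and vanishes at distance $\varrho$ or more. The reproducing kernel Hilbert space of the field is the Sobolev space of order $\nu+d/2$, in which $\chi$ has squared norm at most $C\varrho^{-2\nu}$. For any real $c_i$, the reproducing property gives
\[
1=\Big\{\chi(x)-\sum_{i<k}c_i\chi(x_i)\Big\}^2\le C\varrho^{-2\nu}\,{\rm Var}\Big\{\xi(x)-\sum_{i<k}c_i\xi(x_i)\Big\}.
\]
Minimizing over the $c_i$ shows that $\sigma_k^2\ge\varrho^{2\nu}/C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:var}]
Fix $A$ with $|A|\le h$, and put $G=DX_A^+$. By Condition \ref{c:design}, $\|G\|_\op^2\le1/(\kappa n)$ and $\|G\|_F^2\le h/(\kappa n)$. The $i$-th row of $GE$ has the law of $\|G_i\|_2\,\varepsilon_1$, so $\E L_D(X_A^+E)\le hM^2/(\kappa n)$.

Write $E=E'\Sigma_\varepsilon^{1/2}$, where $E'$ has independent standard normal entries. Since $\|\Sigma_\varepsilon^{1/2}y\|\le\sigma_1\|y\|_2$ for all $y$, the function $L_D^{1/2}(X_A^+E)$ is Lipschitz in $E'$ with constant $\sigma_1/\sqrt{\kappa n}$. Apply Gaussian concentration with $x=Cs\log p$, and take a union bound over the at most $(p+1)^h$ sets $A$.
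\end{proof}

\begin{proof}[Proof of Lemma \ref{l:level}]
Fix $A$ and $I$. Let $V=P_AZ_I$ and $W=\|V\|_F(n-|A|)^{-1/2}P_A$. By Condition \ref{c:design}, both matrices have spectral norm at most one, and $\|V\|_F^2=\|W\|_F^2\le b$. Moreover,
\begin{equation}\label{VW}
\sum_{j\in I}g_j(Q)=\|V\T YQ\|_F^2-\|W\T YQ\|_F^2 .
\end{equation}
Write $a=a_A(Q)$. We take $x=Cs\log p$, with $C$ large enough for a union bound over the at most $(p+1)^{R+b}$ pairs $(A,I)$.

(a) The matrix $G=VV\T-WW\T$ satisfies $G=GP_A$, $\tr\,G=0$, $\|G\|_\op\le1$ and $\|G\|_F\le2\sqrt b$. By \eqref{VW}, the sum in \eqref{level} equals
\[
2\,\tr\{(EQ)\T GX\B Q\}+\tr\{(EQ)\T G\,EQ\} .
\]
Put $\omega=\|Q\T\Psi Q\|_F$. It bounds both the Frobenius and the spectral norm of $Q\T\Sigma_\varepsilon Q$. The first term above is centered normal with variance at most $4a^2\omega$. The second is a quadratic form in standard normal variables, with the matrix $G\otimes Q\T\Sigma_\varepsilon Q$ of trace zero. With probability at least $1-4e^{-x}$, their sum is bounded in absolute value by
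\[
C\big(a\sqrt{\omega x}+\omega\sqrt{bx}+\omega x\big)\le\kappa a^2/8+C\omega s\log p .
\]

(b) By \eqref{chevet} and Gaussian concentration, with probability at least $1-2e^{-x}$, both $\max_w\|V\T Ew\|_2$ and $\max_w\|W\T Ew\|_2$ are at most
\[
\eta=\tau\sqrt b+M_0+\tau\sqrt{2x} .
\]
For each $w$, the vectors $V\T X\B w$ and $W\T X\B w$ have length at most $a=a_A(w)$. Expanding \eqref{VW} bounds the left side of \eqref{level} by $4a\eta+2\eta^2\le\kappa a^2/8+C\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:run}]
Consider a round with current set $A$. Put $J'=J\setminus A$ and $V=P_AZ_{J'}$. For any vector $y$, Condition \ref{c:design} gives
\[
\|Vy\|_2^2=\min_{y'}\|Z_{J'}y-Z_Ay'\|_2^2\ge\kappa\|y\|_2^2 .
\]
The columns of $P_AX\B Q$ lie in the range of $V$. Writing $a=a_A(Q)$, we obtain $\|V\T X\B Q\|_F^2\ge\kappa a^2$. Also $\|V\|_F^2/(n-|A|)\le s/(h-R)\le\kappa/8$. Thus $\sum_{j\in J'}g_j^0(Q)\ge7\kappa a^2/8$. On the other hand, $\sum_{j\in I}g_j^0(Q)\le a^2$ whenever $|I|\le b$. By \eqref{level}, every view satisfies
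\begin{equation}\label{sandwich}
\frac{3\kappa}4a^2-\zeta\le\sum_{j\in J'}g_j(Q)\le S(Q)\le\frac98a^2+\zeta .
\end{equation}

Call the round \emph{unfinished} if some view has $a^2>9\zeta/\kappa^2$. By \eqref{sandwich}, that view has $S(Q)>23\zeta/(4\kappa)$, and so does the view chosen by the algorithm. For the chosen view, the last inequality in \eqref{sandwich} then gives $a^2>4\zeta/\kappa$. Using \eqref{sandwich} once more for this view,
\[
S(Q)\le2a^2,\qquad\sum_{j\in J'}g_j(Q)\ge\frac{\kappa a^2}2\ge\frac{\kappa S(Q)}4 .
\]
A predictor outside the list has score at most $S(Q)/b$. So the unlisted members of $J'$ contribute at most $sS(Q)/b\le\kappa S(Q)/8$. Consequently, an unfinished round draws a new member of $J$ with conditional probability at least $\kappa/8$.

Let $N_J$ be the number of members of $J$ drawn in all rounds. If the conclusion fails, then every round was unfinished, because $a_A(Q)$ never increases. In that case also $J\not\subseteq A$, so $N_J<s$. Successive conditioning gives
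\[
\E\big[e^{-N_J}1\{\text{all rounds are unfinished}\}\big]\le\{1-(1-e^{-1})\kappa/8\}^R\le e^{-5s} .
\]
Markov's inequality bounds the failure probability by $e^{-4s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:plant}]
We first make the entries Gaussian. Let $\varphi$ be the standard normal density, and put
\[
\mu=\frac1{4\sqrt{\log(Nk)}},\qquad\psi(z)=\min(e^{\mu z-\mu^2/2},2),\qquad\epsilon=1-\int\psi\varphi .
\]
Then $0\le\epsilon\le P\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le(Nk)^{-2}$. The function $\psi_1=\psi+\epsilon(2-\psi)/(1+\epsilon)$ takes values in $[0,2]$ and satisfies $\int\psi_1\varphi=1$.

Replace each one in the binary matrix by a draw from $\psi_1\varphi$, and each zero by a draw from $(2-\psi_1)\varphi$. Both can be generated by rejection sampling with acceptance probability $1/2$. A fair bit becomes exactly $N(0,1)$. A planted entry has a law within total variation $\epsilon$ of $N(\mu,1)$, since both densities dominate $\psi\varphi$. Up to total variation $1/(Nk)$, we thus have independent variables
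\[
G_{jl}\sim N\big(\mu\,1\{j\in J_0,\ l\in T\},\,1\big),\qquad j\le N,\ l\le k .
\]
Under the null hypothesis they are exactly standard normal.

Draw independent uniform labels $\iota(1),\dots,\iota(k)$ in $\{1,\dots,t\}$, and fresh standard normal variables $G_{jl}$ for $k<l\le q$. Define the rows of $O$ by
\[
O_j=\sum_{l\le k}H_{\iota(l),j}\,G_{jl}\,u_l+\sum_{l>k}G_{jl}\,u_l .
\]
By Theorem \ref{th:comp}(a), given $H$ and the labels these rows are independent and normal, with covariance $\Psi$. Their means are zero under the null hypothesis, and otherwise
\[
\Theta_j=\mu\,1\{j\in J_0\}\sum_{l\in T}H_{\iota(l),j}\,u_l .
\]
This proves every claim except \eqref{large}.

Fix $i\le t$. With probability at least $1-e^{-1}$, some $l\in T$ has label $i$. Let $l^*$ be the smallest such index. By Theorem \ref{th:comp}(c),
\[
f_{l^*}\T(H\Theta)_i=\mu|J_0|\sigma_{l^*}+\mu\sum_{l\in T:\,\iota(l)\ne i}\Big(\sum_{j\in J_0}H_{ij}H_{\iota(l),j}\Big)f_{l^*}\T u_l .
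\]
Negating row $i$ of $H$ negates the last sum. Given the labels, that sum is therefore nonnegative with probability at least $1/2$. Hence $\|(H\Theta)_i\|_{(k)}\ge\mu|J_0|\sigma_k$ with probability at least $(1-e^{-1})/2>0.3$.

The fraction of indices $i$ with this property lies in $[0,1]$ and has mean above $0.3$. It is therefore at least $0.1$ with probability at least $0.2/0.9>1/5$. Since $\mu^2/10=1/\{160\log(Nk)\}$, this gives \eqref{large}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aggarwal, A., Deshpande, A. and Kannan, R. (2009). Adaptive sampling for $k$-means clustering. \emph{APPROX-RANDOM}.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. \emph{Electron. J. Stat.} 11.

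Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}; arXiv:2005.08099.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40.

Chen, L. and Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. \emph{J. Amer. Statist. Assoc.} 107.

De Marchi, S., Schaback, R. and Wendland, H. (2005). Near-optimal data-independent point locations for radial basis function interpolation. \emph{Adv. Comput. Math.} 23.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.

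Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.

Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. \emph{J. Mach. Learn. Res.} 12.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.

Luo, R. and Qi, X. (2015). Signal extraction approach for sparse multivariate response regression. arXiv:1508.01105.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.

Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58.

Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. \emph{IEEE Trans. Inform. Theory} 57.

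Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Turlach, B. A., Venables, W. N. and Wright, S. J. (2005). Simultaneous variable selection. \emph{Technometrics} 47.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.} 36.

\endgroup
\end{document}
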